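# Auditing Beyond Membership Inference: A Quadratic Law for the Number of Runs

Claude

*Autonomous unpublished manuscript*

## Abstract

Differential privacy (DP) is a condition on pairs of inputs, and most audits test it on one pair through membership inference. Sauer recently audited local DP with reconstruction attacks over thousands of candidate records and reached privacy budgets that a two-input auditor could not. This raises the question of how much any audit can gain by going beyond membership inference.

We answer it for audits that vary one record, which covers local DP and the informed adversary in central DP. Let $T$ be the fewest runs with which any audit refutes a false privacy claim about a given mechanism. Let $T_k$ be the same number for audits with $k$ candidate records, so that $T_2$ is the cost of membership inference. For every mechanism and every pure DP claim we prove

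$$T_k=O\Big(T+\frac{(e^{\varepsilon/2}-1)^2\,T^2}{k}\Big),$$

and this is tight in $\varepsilon$, $T$ and $k$ simultaneously. An explicit reconstruction audit attains $T$ up to a universal constant. The exponent $2$ is also exact for every $(\varepsilon,\delta)$-DP claim with $\varepsilon>0$, and $T_2\le T^{2+o(1)}$ for Gaussian DP. None of these bounds depends on the size of the data domain or of the output space.

## 1. Introduction

An implementation of DP can leak more than its specification allows. An audit exposes such a fault by running the mechanism on chosen inputs until the outputs contradict the claimed budget $\varepsilon$. Its main cost is the number of runs.

The usual audit fixes two neighboring inputs and tries to tell them apart [1, 17]. With unlimited runs this loses nothing, since every violation of DP involves some pair. With limited runs the picture is less clear. Sauer [24] instead draws the input from a large domain, attacks it by reconstruction, and converts the measured Unbiased Reconstruction Robustness (U-ReRo) into an empirical budget. For randomized response, this estimate remains accurate well past $\varepsilon\approx12$, where LDP Auditor [1] stalls after $10^6$ runs. For several other protocols it brings no improvement. The thesis leaves auditing with fewer runs as future work.

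We ask what the best audit of a given mechanism is, how far membership inference can fall behind it, and how many candidates close the gap. Our main contributions are:

- We give a reconstruction audit for pure DP that is optimal up to a universal constant for every mechanism, even among adaptive audits (Theorem 1).
- We determine the worst-case trade-off between candidates and runs (Theorems 2 and 3). For $\varepsilon\ge1$, membership inference may need order $e^\varepsilon T^2$ runs where reconstruction needs $T$, and it never needs more. Order $e^\varepsilon T$ candidates always recover the optimal cost.
- We extend the quadratic bound to approximate DP and, with a factor depending on the tail of the privacy profile, to $f$-DP (Theorem 4, Corollary 1).
- We compute the audit cost of six standard local DP (LDP) protocols. For three of them, a number of runs independent of $\varepsilon$ certifies the budget to within $1$, whereas membership inference needs $\Omega(e^\varepsilon)$ (Theorem 5).

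## 2. Related Work

### 2.1. DP Bounds on Privacy Attacks

Balle et al. [3] formalized reconstruction by an informed adversary. Hayes et al. [15] and Kulynych et al. [18] bound its success through $f$-DP. U-ReRo [13] subtracts the success against an independently drawn target, and [12, 24] add auxiliary knowledge and apply the metric to auditing. These results limit the success of an attack. We study the number of runs needed to establish a violation.

Our proofs repair a mechanism whose pairs of inputs are each nearly private. The conversions from approximate to pure LDP in [5, 8] are related, but they lose a constant factor in $\varepsilon$. An audit bound requires the repaired mechanism to satisfy exactly the original claim.

### 2.2. DP Auditing

Gilbert and McMillan [9] and Liu and Oh [21] study the sample complexity of testing and estimating DP on two databases. González et al. [10] give sequential tests in that setting. Pillutla et al. [23] reduce variance by reusing each run for many inserted and held-out canaries. One-run audits vary many records at once [25], also with more than two values per record [22]. These works show that particular richer games help. To our knowledge, none bounds the gain of all audits over the best two-input audit.

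Our optimal audit uses known ideas: clipped likelihoods [16], tests obtained by projecting onto a convex null hypothesis [11, 19], and conditioning on the output [25]. Lemma 1 is classical testing theory. The main new results are the comparisons between candidate sets in Sections 5 and 6.

## 3. Background

We write $a\lesssim b$ if $a\le Cb$ for a universal constant $C$, and $a\asymp b$ if both directions hold. We set $1/0=\infty$.

### 3.1. Differential Privacy

The data domain $\mathcal Z$ has finite size $m\ge2$. A mechanism $M$ is a family of probability densities $(M_z)_{z\in\mathcal Z}$, called its rows, on an arbitrary output space $\Theta$. In central DP with replacement adjacency, $M_z$ is the output distribution on $D_-\cup\{z\}$ for a fixed dataset $D_-$. For nonnegative integrable $P,Q$, let

$$H_s(P,Q)=\int(P-sQ)_+,\qquad d(P,Q)=\|\sqrt P-\sqrt Q\|_2 .$$

Both $H_s$ and $d^2$ are jointly convex. For probability densities, $d^2\le2\,\mathrm{TV}\le2$.

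**Definition 1 (Privacy claim)** *A claim is a nonincreasing, right-continuous function $\Delta:[1,\infty)\to[0,1]$. A mechanism $N$ satisfies it if $H_s(N_z,N_{z'})\le\Delta(s)$ for all $s,z,z'$.*

For $(\varepsilon,\delta)$-DP, take $\Delta(s)=1$ for $s<e^\varepsilon$ and $\Delta(s)=\delta$ otherwise. Every symmetric $f$-DP guarantee is also a claim [6]. Throughout, $\varepsilon>0$ and $\delta<1$.

### 3.2. Audits

**Definition 2 (Audit cost)** *An audit with candidate set $S\subseteq\mathcal Z$ runs the mechanism $n$ times on inputs from $S$, chosen adaptively and possibly at random, and then decides whether to reject. It is sound if it rejects each mechanism satisfying the claim with probability at most $1/20$. It refutes $M$ if it rejects $M$ with probability at least $19/20$. We denote by $T_k$ the least $n$ for which a sound audit with $|S|\le k$ refutes $M$, and we put $T=T_m$.*

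The audit may be tailored to $M$, as the attacks in [1, 24] are tailored to their protocols. Soundness must hold for every mechanism satisfying the claim. Thus $T_2$ is the cost of membership inference with the best pair, attack and statistical test.

We use two published results.

- **Minimax theorem [7].** If $F(\pi,x)$ is linear in $\pi$ on a finite-dimensional simplex and convex in $x$ on a convex set, then $\max_\pi\inf_xF=\inf_x\max_\pi F$.
- **Testing against a convex set [4, 20].** If $\mathcal Q$ is a convex set of distributions with $\int\sqrt{PQ}\le a$ for all $Q\in\mathcal Q$, then the minimax sum of errors for testing $P$ against $\mathcal Q$ from $n$ independent samples is at most $a^n$.

Let $h(S)=\inf_N\max_{z\in S}d(M_z,N_z)^2$, where $N$ ranges over mechanisms satisfying the claim. It suffices to define $N$ on $S$, since the other inputs can copy one row. Put $h_k=\max_{|S|\le k}h(S)$.

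**Lemma 1 (Cost and distance)** *For every claim, $1/h_k\le T_k\le8/h_k$.*

**Proof 1** Suppose that $N$ satisfies the claim and $d(M_z,N_z)^2\le h\le2$ on $S$. By induction on the runs, the two transcript distributions have affinity at least $(1-h/2)^n\ge1-nh/2$. A sound audit that refutes $M$ forces this affinity to be at most $2\sqrt{1/20}<1/2$. Hence $n\ge1/h$.

Conversely, the minimax theorem gives a prior $\pi$ on $S$ with $\sum_z\pi_zd(M_z,N_z)^2\ge h(S)$ for every $N$ satisfying the claim. Draw the inputs from $\pi$ and test the joint distribution of input and output, with $a=1-h(S)/2$. Then $\lceil6/h(S)\rceil\le8/h(S)$ runs suffice. ∎

**Example 1 (The ceiling on certifiable budgets)** Apply $k$-ary randomized response to the input before running $M$. The result is $\varepsilon$-DP and within total variation $(k-1)/(e^\varepsilon+k-1)$ of $M$ on $S$. Hence, for every $M$ and every $(\varepsilon,\delta)$-DP claim,

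$$T_k\ge\frac{e^\varepsilon+k-1}{2(k-1)}.\tag{3.1}$$

With $10^6$ runs, no two-input audit refutes a budget above $14.6$. On the domain of size $5356$ used in [24], the limit is $23.1$. Reconstruction audits therefore also have a ceiling, but a higher one.

## 4. An Optimal Audit for Pure DP

In Sections 4 and 5 the claim is $\varepsilon$-DP and $c=e^{\varepsilon/2}$. For each output $\theta$, let $y(\theta)=(\sqrt{M_z(\theta)})_z$. The claim says that $y(\theta)$ lies, almost everywhere, in the convex cone

$$\mathcal C=\{v\ge0:\max_zv_z\le c\min_zv_z\}=\bigcup_{t\ge0}[t,ct]^{\mathcal Z}.$$

For weights $w\ge0$, the squared $w$-weighted distance from $y$ to $\mathcal C$ is

$$\Gamma(w,y)=\min_{t\ge0}F_w(t),\qquad F_w(t)=\sum_zw_z\big[(y_z-ct)_+^2+(t-y_z)_+^2\big].$$

The function $F_w$ is convex and differentiable, with $F_w'(0)\le0$. Its minimizers are therefore the solutions of the balance equation

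$$c\sum_zw_z(y_z-ct)_+=\sum_zw_z(t-y_z)_+.\tag{4.1}$$

Take the smallest solution $t$, and let $v$ be $y$ clipped to $[t,ct]$. Equation (4.1) gives $\langle y-v,v\rangle_w=0$, so

$$\langle y,v\rangle_w=\|v\|_w^2=\|y\|_w^2-\Gamma(w,y).\tag{4.2}$$

Define $G(w)=\int\Gamma(w,y(\theta))\,d\theta$. Let $G_k\le1$ be the maximum of $G(\pi)$ over priors supported on at most $k$ records.

**Method 1 (Clipped reconstruction audit)** *Given a prior $\pi$, repeat the following $n$ times:*

1. *Draw $Z\sim\pi$ and run the mechanism on $Z$ to obtain $\theta$.*
2. *Compute $y(\theta)$, solve (4.1) with $w=\pi$, and clip to obtain $v$.*
3. *Record the score $E=y_Z/v_Z$, or $E=1$ if $t=0$.*

*Reject if the product of the scores is at least $20$.*

Here $y_z^2$ is proportional to the factor by which the output raises the adversary's belief in $z$. The score rewards reconstructions that are more confident than the claim allows and turn out to be right. As in the correction term of U-ReRo, the other candidates provide a baseline without extra runs.

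**Theorem 1 (Optimality)** *Method 1 is sound. It refutes $M$ once $n\ge(\ln400)/G(\pi)$. Moreover,*

$$\frac1{25\,G_k}\le T_k\le\frac7{G_k}.$$

**Proof 2** *Soundness.* Let $N$ be $\varepsilon$-DP. For almost every $\theta$, all values $N_z(\theta)$ lie in an interval $[a,c^2a]$. If $t>0$, then (4.1) gives

$$\sum_z\pi_zN_z(\theta)\Big(\frac{y_z}{v_z}-1\Big)\le\frac{c^2a}{ct}\sum_z\pi_z(y_z-ct)_+-\frac at\sum_z\pi_z(t-y_z)_+=0.$$

Thus $\mathbb E_N[E]\le1$, and Markov's inequality applies to the product.

*Power.* By (4.2), $\mathbb E_M[1/E]=\int\langle y,v\rangle_\pi=1-G(\pi)$. By Markov's inequality, the audit fails to reject with probability at most $20(1-G(\pi))^n$. This proves the second statement and the upper bound.

*Lower bound.* Fix $S$ with $|S|\le k$. By Lemma 1 it suffices to show $h(S)\le25G_k$. This is trivial if $G_k\ge1/9$, so take $g$ with $\sqrt{G_k}<g<1/3$.

We have $G(\pi)=\min_V\sum_z\pi_z\|\sqrt{M_z}-V_z\|_2^2$, where $V$ ranges over the convex set of square-integrable maps $\Theta\to\mathcal C$. The minimax theorem yields one $V$ with $\|\sqrt{M_z}-V_z\|_2\le g$ for all $z\in S$.

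For $z\in S$, put $U_z=V_z^2/\|V_z\|_2^2$, and let $r=(1+g)/(1-g)$. Then $d(M_z,U_z)\le2g$ and $U_z\le c^2r^2U_{z'}$. To restore the exact budget, set

$$u=\min_{z\in S}U_z,\qquad\lambda=\frac{c^2(r^2-1)}{c^2-1},\qquad N_z=\frac{U_z+\lambda u}{1+\lambda\int u}.$$

The likelihood ratios of $N$ are at most $(c^2r^2+\lambda)/(1+\lambda)=c^2$.

Both $u/U_z$ and $\int u$ lie in $[(cr)^{-2},1]$, and $(1+\lambda)/(1+\lambda(cr)^{-2})=r^2$. Hence $r^{-2}U_z\le N_z\le r^2U_z$, so $d(U_z,N_z)\le r-1\le3g$. Therefore $h(S)\le25g^2$. Let $g\downarrow\sqrt{G_k}$. ∎

## 5. Trading Candidates for Runs

We need two lemmas. The first bounds the loss from discarding candidates. The second shows that a number of candidates independent of $m$ is always enough.

**Lemma 2 (Discarding candidates)** *For $2\le k\le K$, we have $G_k\ge\frac{k-1}{K-1}G_K$.*

**Proof 3** We may assume $K\le m$. Let $\pi$ be a prior on $K$ records, with zero weights allowed. Fix $\theta$ with $\Gamma(\pi,y)>0$, and let $t$ solve (4.1). The numbers

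$$a_i=c\pi_i(y_i-ct)_+,\qquad b_j=\pi_j(t-y_j)_+$$

have the same sum $B>0$. Whenever $a_ib_j>0$, let $w^{ij}$ put weight $\pi_ib_j/B$ on $i$ and weight $\pi_ja_i/B$ on $j$.

Each $w^{ij}$ satisfies (4.1) with the same $t$, as both sides equal $a_ib_j/B$. The sum of all $w^{ij}$ is $\pi$ restricted to the records with $y_z\notin[t,ct]$. Hence $\sum_{i,j}\Gamma(w^{ij},y)=\Gamma(\pi,y)$.

As a minimum of nonnegative linear functions, $\Gamma(\cdot,y)$ is monotone and superadditive. Thus $\Gamma(\pi\mathbf 1_S,y)\ge\sum_{i,j\in S}\Gamma(w^{ij},y)$. Averaging over a uniformly random $k$-subset $S$ of the $K$ records and integrating over $\theta$ gives

$$\mathbb E\,G(\pi\mathbf 1_S)\ge\frac{k(k-1)}{K(K-1)}G(\pi).$$

By homogeneity, the left side is at most $\mathbb E[\pi(S)]\,G_k=(k/K)G_k$. ∎

**Lemma 3 (Sampling candidates)** *Let $G=G_m>0$. If $K\ge110\big(1+(c-1)^2/G\big)$, then $G_K\ge G/2$.*

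**Proof 4** Let $\pi$ attain $G$, and let $\hat\pi$ be the empirical distribution of $K$ independent draws from $\pi$. Fix $\theta$. Write $\Gamma=\Gamma(\pi,y)$ and $\mu=\|y\|_\pi^2$. Let $(t,v)$ and $(\hat t,\hat v)$ be the thresholds and clipped vectors for $\pi$ and $\hat\pi$. By convexity,

$$\Gamma(\hat\pi,y)\ge F_{\hat\pi}(t)+F'_{\hat\pi}(t)(\hat t-t).$$

The first term has mean $\Gamma$. By (4.1), $F'_{\hat\pi}(t)$ is an average of $K$ independent centered variables, each with second moment at most $4c^2\Gamma$. Therefore

$$\Gamma-\mathbb E\,\Gamma(\hat\pi,y)\le2c\sqrt{\Gamma/K}\;\sqrt{\mathbb E(\hat t-t)^2}.\tag{5.1}$$

We bound the last factor in two ways. By (4.2), $t^2\le\mu$ and $\mathbb E\hat t^2\le\mu$, so it is at most $\sqrt{2\mu}$.

Next, $v_z\in[t,ct]$ and $\hat v_z\in[\hat t,c\hat t]$ imply $|\hat t-t|\le|\hat v_z-v_z|+(c-1)t$ for every $z$. Since $\hat v$ is a $\hat\pi$-projection of $y$ onto $\mathcal C$ and $v\in\mathcal C$, we have $\|\hat v-v\|_{\hat\pi}^2\le\|y-v\|_{\hat\pi}^2=F_{\hat\pi}(t)$. So the factor is also at most $\sqrt\Gamma+(c-1)\sqrt\mu$.

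Integrate (5.1), using $\int\mu=1$ and Cauchy–Schwarz:

$$G-G_K\le2c\sqrt{G/K}\,\min\{\sqrt2,\sqrt G+c-1\}\le2\sqrt{G/K}\,\big(\sqrt G+(1+\sqrt2)(c-1)\big).$$

The second step writes $c=1+(c-1)$. By Cauchy–Schwarz and $16(1+(1+\sqrt2)^2)<110$, the right side is at most $G/2$. ∎

**Theorem 2 (Quadratic law for pure DP)** *For every mechanism, every $\varepsilon>0$ and all $2\le k\le K$,*

$$T_k\lesssim T+\frac{(e^{\varepsilon/2}-1)^2\,T^2}{k}\qquad\text{and}\qquad T_k\lesssim\frac Kk\,T_K.$$

**Proof 5** The second bound follows from Lemma 2 and Theorem 1. For the first, assume $G=G_m>0$ and let $K=\lceil110(1+(c-1)^2/G)\rceil$. The two lemmas give $G_k\ge\min\{1,\frac{k-1}{K-1}\}\,G/2$. Hence

$$\frac1{G_k}\le220\Big(\frac1G+\frac{(c-1)^2}{(k-1)G^2}\Big),$$

and Theorem 1 concludes the proof. ∎

A single family of mechanisms attains both bounds.

**Theorem 3 (Tightness)** *For every $\varepsilon>0$ and $m>\lceil e^\varepsilon\rceil$, there is a mechanism on $m$ records with $T\asymp m/(c-1)^2$ and*

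$$T_k\asymp\frac mk\,T\asymp\frac{(c-1)^2T^2}{k}\qquad\text{for all }2\le k\le m.$$

**Proof 6** Let $b=\lceil c^2\rceil$ and $r=\max\{1/c,1/2\}$, so that $c(1-r)\asymp c-1$. An output marks one record as *high* and $b$ others as *low*. Let $\ell_z(\theta)$ equal $c^2$ if $z$ is high, $r^2$ if it is low, and $1$ otherwise.

The sum $A=\sum_z\ell_z(\theta)$ does not depend on $\theta$ and lies in $[m/4,2m]$. By symmetry, $M_z=m\ell_z/A$ is a density with respect to the uniform distribution on outputs.

For the uniform prior, the high and low records alone contribute

$$G_m\ge\frac{c^2}A\min_t\big[(1-t)_+^2+(t-r)_+^2\big]=\frac{c^2(1-r)^2}{2A}\gtrsim\frac{(c-1)^2}m.$$

Now let $\pi$ be supported on a set $S$ of size $k$. If the high record is outside $S$, then $\Gamma=0$ because $1/r\le c$. Otherwise, raising $\ell_z$ to $1$ for the low records removes the violation. For a fixed $z\in S$, the fraction of outputs in which $z$ is low and the high record is in $S$ equals $\frac bm\cdot\frac{k-1}{m-1}$. Hence

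$$G_k\le\frac mA(1-r)^2\,\frac bm\cdot\frac{k-1}{m-1}\lesssim\frac{(c-1)^2k}{m^2}.$$

Lemma 2 gives the matching lower bound on $G_k$. Apply Theorem 1. ∎

As $m$ varies, $T$ takes every order of magnitude from $1+(c-1)^{-2}$ upward. For $T\lesssim(c-1)^{-2}$, Theorem 2 already gives $T_k\asymp T$.

The construction also explains the square. A pair witnesses the violation only when two rare marks fall on it in the same run. A reconstruction audit can measure separately how often the true record receives each mark.

## 6. Approximate DP and f-DP

A general claim constrains integrals over outputs, so it cannot be checked one output at a time. We instead repair the mechanism at each scale of $\Delta$ and then normalize it.

Fix a claim $\Delta$ and numbers $\kappa\in(0,1]$, $\zeta\in(0,1)$ and $\sigma\ge1$ with

$$\Delta(1+\kappa)\ge\kappa,\qquad\Delta(\sigma)\le\Delta(\infty)+\zeta^2.$$

Put $D(s)=\Delta(\min\{s,\sigma\})+\zeta^2$, so that $D(s)-2\zeta^2\le\Delta(s)\le D(s)$. Call $s$ *deep* if $D(s)\le\zeta$. Let $L\ge1$ bound the number of intervals $(2^{-j-1},2^{-j}]$ that contain $D(s)$ for some deep $s$. One can always take $L=2+\log_2(1/\zeta)$.

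A *kernel* is a family $W=(W_z)$ of nonnegative integrable functions, not necessarily normalized. We write $W\preceq W'$ if $H_s(W_z,W_{z'})\le H_s(W'_z,W'_{z'})$ for all $s\ge1$ and all $z,z'$.

We will use the following inequality twice. If $P,Q,R\ge0$, $0\le v\le\lambda\le1$ and $b(1-1/s)\ge v$, then

$$(1-\lambda)(P-sQ)-b(s-1)R\le(1-\lambda)\big((1-v)P-sQ\big)+v\big((1-v)P-sR\big).\tag{6.1}$$

Indeed, the difference of the two sides is $v(\lambda-v)P+(b(s-1)-vs)R\ge0$.

### 6.1. Repairing One Scale

**Lemma 4 (Consequences of pairwise closeness)** *Suppose that $h_2<\zeta^2/\sigma$ and $W\preceq M$. Any two rows $P,Q$ of $W$ satisfy*

$$\int\big((1-w)P-sQ\big)_+\le\Delta(s)+\frac{5\zeta^2}w\qquad(s\ge1,\ 0<w<1),\tag{6.2}$$

$$\int\big(\sqrt P-\sqrt{uQ}\big)_+^2\le5D(u)\qquad(1\le u\le\sigma).\tag{6.3}$$

**Proof 7** The left sides equal $(1-w)H_{s/(1-w)}(P,Q)$ and $\frac{\sqrt u}2\int_u^\infty H_x(P,Q)x^{-3/2}dx$. It therefore suffices to treat $W=M$.

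Take a pair $P',Q'$ satisfying the claim for which $e_P=(\sqrt P-\sqrt{P'})^2$ and $e_Q=(\sqrt Q-\sqrt{Q'})^2$ have integrals at most $\zeta^2/\sigma$. Let $\tau=w/2$. Two applications of $a^2\le(1+\tau)b^2+(1+1/\tau)(a-b)^2$ give

$$(1-w)P-sQ\le\frac P{(1+\tau)^2}-sQ\le\frac{P'-sQ'}{1+\tau}+\frac{e_P+se_Q}\tau.$$

For $s\le\sigma$, this proves (6.2) with $4$ in place of $5$. For $s>\sigma$, use the bound at $\sigma$ and $\Delta(\sigma)\le\Delta(s)+\zeta^2$.

For (6.3), note that $(\sqrt{P'}-\sqrt{uQ'})_+^2\le(P'-uQ')_+$. The triangle inequality then gives $\|(\sqrt P-\sqrt{uQ})_+\|_2\le\sqrt{\Delta(u)}+2\zeta\le\sqrt{5D(u)}$. ∎

**Lemma 5 (Partial clipping)** *Suppose that $h_2<\zeta^2/\sigma$, $\zeta<\kappa$ and $W\preceq M$. Let $\pi$ be a prior with $\sum_z\pi_z\int W_z\le4$, and let $u\le\sigma$ be deep. There is a kernel $W'\preceq W$ such that:*

1. *$H_s(W'_z,W'_{z'})\le\Delta(s)$ for all $z,z'$ and all $s\ge u$ with $D(s)\ge D(u)/2$;*
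2. *$\sum_z\pi_zd(W_z,W'_z)^2\lesssim\zeta/\kappa$.*

**Proof 8** Since $\Delta(u)<\kappa$, we have $u>1+\kappa$. Put $w=\zeta/\sqrt{D(u)}\le1$ and $\lambda=\min\{1,43w/\kappa\}$. Fix a row $R$ of $W$. For a threshold $t=t(\theta)\ge R(\theta)/u$, chosen below, set $W'_z(\theta)=\Psi(W_z(\theta))$, where

$$\Psi(x)=\begin{cases}\max\{x,t\}&x\le ut,\\ \max\{ut,\ (1-\lambda)x+wut\}&x>ut.\end{cases}$$

The map $\Psi$ is nondecreasing and $1$-Lipschitz, and $\Psi(x)/x$ is nonincreasing. Hence $\Psi(P)-s\Psi(Q)\le\Psi(P)-\Psi(sQ)\le(P-sQ)_+$ for $s\ge1$. This shows $W'\preceq W$.

*Privacy.* If $\lambda=1$, then $\Psi$ takes values in $[t,ut]$, so $H_s=0$ for $s\ge u$. Suppose that $\lambda<1$ and put $v=\kappa w/2$. At an output where two rows satisfy $\Psi(P)>s\Psi(Q)$, we have $P>ut$ and $\Psi(P)=(1-\lambda)P+wut$. There are two cases.

- If $Q\le ut$, then $\Psi(Q)\ge Q$ and $\Psi(P)\le(1-\lambda+w)P\le(1-\lambda+2w)(1-v)P$. Thus $\Psi(P)-s\Psi(Q)\le(1-\lambda+2w)((1-v)P-sQ)$.
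- If $Q>ut$, then $\Psi(P)-s\Psi(Q)\le(1-\lambda)(P-sQ)-w(s-1)R$, because $ut\ge R$. Inequality (6.1) applies with $b=w$, since $1-1/s\ge\kappa/2$.

Integrating and applying (6.2) to $(P,Q)$ and $(P,R)$, we obtain

$$H_s(\Psi(P),\Psi(Q))\le(1-\lambda+3w)\Big(\Delta(s)+\frac{10\zeta^2}{\kappa w}\Big).$$

Here $\zeta^2=w^2D(u)\le2w^2D(s)$ and $w<1/43$. Hence $\Delta(s)\ge D(s)/2$ and $\zeta^2\le4w^2\Delta(s)$. The right side is thus at most $(1-40w/\kappa)(1+40w/\kappa)\Delta(s)\le\Delta(s)$.

*Cost.* Fix $\theta$, and let $X,X'$ be independent copies of $W_Z(\theta)$ with $Z\sim\pi$. Define

$$\mu=\mathbb EX,\quad J=\mathbb E(\sqrt X-\sqrt{uX'})_+^2,\quad A(t)=\mathbb E[X\mathbf 1_{X>ut}],\quad B(t)=\mathbb E(\sqrt t-\sqrt X)_+^2.$$

The cost $\mathbb E(\sqrt X-\sqrt{\Psi(X)})^2$ at this output is at most $\lambda^2A(t)+B(t)$. If $X>ut$ and $X'<t$, then $\sqrt X-\sqrt{uX'}\ge\sqrt X(1-\sqrt{X'/t})$. By independence,

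$$J\ge A(t)B(t)/t\qquad(t>0).\tag{6.4}$$

Let $\beta=\frac\lambda4\sqrt{J/\mu}\le\frac14$, with $\beta=0$ if $\mu=0$. Let $t_0$ be the largest $t\ge0$ with $B(t)\le\beta t$. Jensen's inequality gives $B(t)\ge(\sqrt t-\sqrt\mu)_+^2$, so $t_0\le4\mu$ and $B(t_0)\le\lambda\sqrt{J\mu}$.

For $t>t_0$ we have $B(t)/t>\beta$. Then (6.4) gives $\lambda^2A(t)\le4\lambda\sqrt{J\mu}$, also when $J=0$. By right-continuity, the same holds at $t_0$.

Choose $t=\max\{t_0,R/u\}$. The cost at $\theta$ is then at most $5\lambda\sqrt{J\mu}+B(R/u)$. By (6.3), both $\int J$ and $\int B(R/u)$ are at most $5D(u)$, and $\int\mu\le4$. By Cauchy–Schwarz, the total cost is $\lesssim\lambda\sqrt{D(u)}+D(u)\lesssim\zeta/\kappa$. ∎

### 6.2. The General Bound

**Theorem 4 (Quadratic law for general claims)** *If $T_2>8\sigma/\zeta^2$, then $T\gtrsim\kappa^3/(\sigma L^2\zeta)$.*

**Proof 9** Lemma 1 gives $h_2<\zeta^2/\sigma$ and reduces the statement to $h_m\lesssim\sigma L^2\zeta/\kappa^3$. Since $h_m\le2$, we may assume that $\sigma L^2\zeta/\kappa^3$ is below a small universal constant. Then $\zeta<\kappa$, and $\zeta$ and the parameters $\rho,\tau,\lambda$ below are at most $1/4$.

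*Deep scales.* Let $\mathcal W$ be the convex set of kernels $W\preceq M$ that satisfy the claim at every deep $s$. Group the deep $s$ by the dyadic interval containing $D(s)$. By right-continuity, each group has a least element $u$, and $u\le\sigma$.

For a given prior, apply Lemma 5 successively at these points, starting from $M$. Later steps preserve earlier guarantees because $W'\preceq W$. In the metric $(\sum_z\pi_zd^2)^{1/2}$, the total displacement is $\lesssim L\sqrt{\zeta/\kappa}$. It stays below $1$, so the mass condition of the lemma holds at each step. The minimax theorem now gives a single $W\in\mathcal W$ with

$$\rho:=\max_zd(M_z,W_z)\lesssim L\sqrt{\zeta/\kappa}.$$

If no $s$ is deep, take $W=M$ and $\rho=0$. Put $w_0=\zeta/\sqrt{\max\{\zeta,D(\sigma)\}}$. In both cases,

$$\rho\lesssim Lw_0/\sqrt\kappa,\qquad w_0^2\le\zeta,\qquad w_0D(\sigma)\le2\zeta.\tag{6.5}$$

*Normalization.* If $s$ is not deep, then $\zeta^2/w_0\le w_0D(s)\le2w_0\Delta(s)$. By (6.2), any two rows of $W$ satisfy $\int((1-w_0)P-sQ)_+\le(1+10w_0)\Delta(s)$. For deep $s$, this holds because $W\in\mathcal W$.

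The masses of the rows lie in $[(1-\rho)^2,(1+\rho)^2]$. Hence the normalized rows $U_z$ satisfy $d(M_z,U_z)\le2\rho$, and for some $\tau\lesssim\rho+w_0$,

$$\int\big((1-\tau)U_z-sU_{z'}\big)_+\le(1+\tau)\Delta(s)\qquad\text{for all }s\ge1.\tag{6.6}$$

*Restoring the claim.* As in amplification by subsampling [2], fix a row $R$ of $U$ and set $N_z=(1-\lambda)U_z+\lambda R$ with $\lambda=2\tau/\kappa$. For $s\ge1+\kappa$, use (6.1) with $b=\lambda$ and $v=\tau$, followed by (6.6):

$$H_s(N_z,N_{z'})\le(1-\lambda+\tau)(1+\tau)\Delta(s)\le\Delta(s).$$

For $s<1+\kappa$ we have $\Delta(s)\ge\kappa$, so

$$H_s(N_z,N_{z'})\le(1-\lambda)\big((1+\tau)\Delta(s)+\tau\big)\le(1-\lambda)(1+\lambda)\Delta(s).$$

Thus $N$ satisfies the claim.

*Distance.* Write $P=U_z$. Where $R\le4\sigma P$, we have $(\sqrt{N_z}-\sqrt P)^2\le\lambda^2(R-P)^2/P\le\lambda^2(4\sigma R+P)$. Elsewhere, $(\sqrt{N_z}-\sqrt P)^2\le\lambda R\le4\lambda((1-\tau)R-\sigma P)$. By (6.6) and (6.5),

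$$d(M_z,N_z)^2\lesssim\rho^2+\sigma\lambda^2+\lambda D(\sigma)\lesssim\sigma L^2\zeta/\kappa^3.\qquad∎$$

**Corollary 1** *For every mechanism:*

1. *under an $(\varepsilon,\delta)$-DP claim, $T_2\lesssim e^{3\varepsilon}T^2/\min\{1,\varepsilon\}^6$, uniformly in $\delta$;*
2. *under a $\mu$-Gaussian DP claim with $\mu>0$, $T_2\le T^2\exp\big(C_\mu\sqrt{\ln(2T)}\big)$, where $C_\mu$ depends only on $\mu$.*

**Proof 10** Assume $T<\infty$. In each case we choose $\zeta$ so small that the conclusion of Theorem 4 fails. It follows that $T_2\le8\sigma/\zeta^2$.

For the first statement, take $\sigma=e^\varepsilon$, $\kappa=\min\{1,\varepsilon\}$ and $L=1$. Let $\zeta$ be a small constant multiple of $\kappa^3/(\sigma T)$.

For the second, the profile satisfies $0<\Delta(s)\le\Phi(\mu/2-(\ln s)/\mu)$ [6]. We may thus take $\kappa=\Delta(2)$ and $\sigma=\exp(\mu^2/2+2\mu\sqrt{\ln(1/\zeta)})$. For $\zeta\le1/e$, this gives $\sigma L^2\le\exp(O_\mu(\sqrt{\ln(1/\zeta)}))$. Choose $\zeta=T^{-1}\exp(-b\sqrt{\ln(2T)})$ with $b$ large in terms of $\mu$. ∎

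The exponent $2$ is optimal for $\delta=0$ by Theorem 3. The next example shows the same for every fixed $\delta>0$.

**Example 2 (Tightness for approximate DP)** On input $z$, let $M$ output a uniformly random $j$-subset of $\mathcal Z\setminus\{z\}$, where $j/(m-1)=\delta+\gamma<1$ and $\gamma>0$.

For a fixed pair, each row is a mixture of two parts. A common part, of weight $1-\delta-\gamma$, avoids both candidates. The other part, of weight $\delta+\gamma$, contains the other candidate. Changing the weights to $1-\delta$ and $\delta$ makes the pair $(\varepsilon,\delta)$-DP at squared distance at most $\gamma^2/(\delta(1-\delta))$. Hence $T_2\ge\delta(1-\delta)/\gamma^2$.

Now draw the input uniformly, and call a run *bad* unless the output is a $j$-set avoiding the input. Under $M$ no run is bad. Let $b$ be the probability of a bad run under an $(\varepsilon,\delta)$-DP mechanism. Apply the DP inequality for $(z,z')$ to the event that the output is a $j$-set containing $z'$, and average over $z\ne z'$. This gives $(1-b)(\delta+\gamma)\le e^\varepsilon b+\delta$, so $b\ge\gamma/(e^\varepsilon+1)$.

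Rejecting when none of $\lceil3(e^\varepsilon+1)/\gamma\rceil$ runs is bad is therefore sound, and it refutes $M$. Thus $T_2\gtrsim\delta(1-\delta)e^{-2\varepsilon}T^2$. As $\gamma\to0$, we have $T_2\to\infty$, and hence $T\to\infty$ by Corollary 1.

## 7. Results on LDP Protocols

We consider six protocols audited in [1, 24]: Generalized Randomized Response (GRR), Subset Selection (SS), Symmetric and Optimal Unary Encoding (SUE, OUE), and Binary and Optimal Local Hashing (BLH, OLH) [26, 27]. We take the hash function to be uniformly random.

Each protocol is symmetric under relabeling of the records. Each output determines a list $\Lambda(\theta)\subseteq\mathcal Z$, and the likelihood is larger by a factor $e^{\varepsilon_0}$ on the list than off it. Here $\varepsilon_0$ is the true budget.

**Theorem 5 (Cost of auditing LDP protocols)** *Consider the pure DP claim $\varepsilon=\varepsilon_0-\xi>0$ with $0<\xi\le1$. Except for GRR, assume $m\ge e^{\varepsilon_0}+1$. Then $T_2\gtrsim e^\varepsilon/\xi^2$ for all six protocols, and $T$ has the following order.*

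| Protocol | $T$ |
|---|---|
| SS, OUE, OLH | $1/\xi^2$ |
| SUE | $e^{\varepsilon/2}/\xi^2$ |
| BLH | $e^{\varepsilon}/\xi^2$ |
| GRR | $(e^\varepsilon/m+m/e^\varepsilon)/\xi^2$ |

**Proof 11** For two candidates with $y_i>cy_j$, raising $y_j$ to $y_i/c$ changes it by at most $(1-e^{-\xi/2})y_i/c$. Hence $G_2\le e^{-\varepsilon}\xi^2/4$, which gives the bound on $T_2$.

Since $G(\pi)$ is concave and symmetric, the uniform prior attains $G_m$. Fix $\theta$, let $x=|\Lambda|/m$, and let $y_1,y_0$ be the values of $y$ on and off the list. Solving (4.1) gives

$$\Gamma=\frac{x(1-x)(y_1-cy_0)^2}{c^2x+1-x}.$$

Put $s=e^{\varepsilon_0}$. Let $r=sx/(sx+1-x)$ be the posterior probability of the list, and let $r'$ be the same expression with $e^\varepsilon$ in place of $s$. Averaging over the output distribution,

$$G_m=(1-e^{-\xi/2})^2\,\mathbb E[r(1-r')]\asymp\xi^2\,\mathbb E[r(1-r)].\tag{7.1}$$

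For GRR, $r=s/(s+m-1)$. For SS, the list has size $\lfloor m/(s+1)\rfloor$, so $r\in[1/4,1/2]$.

In the remaining protocols, the true record is listed with probability $p$, and each other record independently with probability $q$, where $p=sq/(sq+1-q)$ and $mq\ge1$. With $B\sim\mathrm{Bin}(m-1,q)$,

$$\mathbb E[r(1-r)]=\mathbb E[r\mathbf 1_{Z\notin\Lambda}]=(1-p)\,\mathbb E\frac{sB}{m+(s-1)B}.$$

By concavity, the last expectation is at most $p$. Size-biasing $B$ and applying Jensen's inequality shows that it is at least

$$\frac{s(m-1)q}{m+(s-1)(1+mq)}\ge\frac p4.$$

Thus $T\asymp1/(\xi^2p(1-p))$. Finally, $p=1/2$ for OUE, $p\in[1/2,2/3]$ for OLH, $p=\sqrt s/(\sqrt s+1)$ for SUE, and $p=s/(s+1)$ for BLH. ∎

For GRR, Method 1 depends only on the number of correct reconstructions. The statistic used in [24] therefore supports an optimal audit for this protocol. For example, take $m=5356$ and $\varepsilon_0=14$. By (7.1) and Theorem 1, $3251$ runs refute $\varepsilon=13$. By (3.1), every two-input audit needs more than $221{,}000$.

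For the other protocols, the attacks in [1, 24] output one random element of the list. Method 1 keeps the whole list and refutes every $\varepsilon<\varepsilon_0$. The plateau reported for OUE is therefore avoidable. The high cost of auditing BLH is not.

## 8. Conclusion

When one record varies, reconstruction can reduce the cost of an audit to its square root, apart from factors depending on $\varepsilon$, and no audit gains more. For pure DP we determined the full trade-off between candidates and runs up to universal constants, together with an optimal audit.

The results have three limits. They count the runs needed to demonstrate a violation when the audit is tailored to the mechanism, and do not include the cost of discovering an unknown fault. They do not cover audits that vary many records of a central dataset at once. Finally, the dependence on $\varepsilon$ in Corollary 1 is not optimized, and the exact dependence on $k$ for $\delta>0$ remains open.

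## Bibliography

[1] H. H. Arcolezi and S. Gambs. "Revealing the True Cost of Locally Differentially Private Protocols: An Auditing Perspective". In: *PoPETs* (2024).

[2] B. Balle, G. Barthe, and M. Gaboardi. "Privacy Amplification by Subsampling: Tight Analyses via Couplings and Divergences". In: *NeurIPS*. 2018.

[3] B. Balle, G. Cherubin, and J. Hayes. "Reconstructing Training Data with Informed Adversaries". In: *IEEE S&P*. 2022.

[4] L. Birgé. "Sur un théorème de minimax et son application aux tests". In: *Probability and Mathematical Statistics* 3 (1984).

[5] M. Bun, J. Nelson, and U. Stemmer. "Heavy Hitters and the Structure of Local Privacy". In: *PODS*. 2018.

[6] J. Dong, A. Roth, and W. J. Su. "Gaussian Differential Privacy". In: *JRSS B* 84 (2022).

[7] K. Fan. "Minimax Theorems". In: *PNAS* 39 (1953).

[8] V. Feldman, A. McMillan, and K. Talwar. "Hiding Among the Clones: A Simple and Nearly Optimal Analysis of Privacy Amplification by Shuffling". In: *FOCS*. 2021.

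[9] A. Gilbert and A. McMillan. *Property Testing for Differential Privacy*. 2018. arXiv: 1806.06427.

[10] T. González et al. "Sequentially Auditing Differential Privacy". In: *NeurIPS*. 2025.

[11] P. Grünwald, R. de Heide, and W. Koolen. "Safe Testing". In: *JRSS B* 86 (2024).

[12] P. Guerra-Balboa et al. *Understanding Disclosure Risk in Differential Privacy with Applications to Noise Calibration and Auditing*. 2026.

[13] P. Guerra-Balboa, A. Sauer, and T. Strufe. "Analysis and Measurement of Attack Resilience of Differential Privacy". In: *WPES*. 2024.

[15] J. Hayes, B. Balle, and S. Mahloujifar. "Bounding Training Data Reconstruction in DP-SGD". In: *NeurIPS*. 2023.

[16] P. J. Huber. "A Robust Version of the Probability Ratio Test". In: *Annals of Mathematical Statistics* 36 (1965).

[17] M. Jagielski, J. Ullman, and A. Oprea. "Auditing Differentially Private Machine Learning: How Private is Private SGD?" In: *NeurIPS*. 2020.

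[18] B. Kulynych et al. *Unifying Re-Identification, Attribute Inference, and Data Reconstruction Risks in Differential Privacy*. 2025. arXiv: 2507.06969.

[19] M. Larsson, A. Ramdas, and J. Ruf. "The Numeraire E-variable and Reverse Information Projection". In: *Annals of Statistics* 53 (2025).

[20] L. Le Cam. *Asymptotic Methods in Statistical Decision Theory*. Springer, 1986. Chapter 16.

[21] X. Liu and S. Oh. "Minimax Optimal Estimation of Approximate Differential Privacy on Neighboring Databases". In: *NeurIPS*. 2019.

[22] S. Mahloujifar, L. Melis, and K. Chaudhuri. *Auditing f-Differential Privacy in One Run*. 2024. arXiv: 2410.22235.

[23] K. Pillutla et al. *Unleashing the Power of Randomization in Auditing Differentially Private ML*. 2023. arXiv: 2305.18447.

[24] A. Sauer. "Measurement of Attack Resilience of Differential Privacy". Master's thesis. Karlsruhe Institute of Technology, 2025.

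[25] T. Steinke, M. Nasr, and M. Jagielski. "Privacy Auditing with One (1) Training Run". In: *NeurIPS*. 2023.

[26] T. Wang et al. "Locally Differentially Private Protocols for Frequency Estimation". In: *USENIX Security*. 2017.

[27] M. Ye and A. Barg. "Optimal Schemes for Discrete Distribution Estimation Under Locally Differential Privacy". In: *IEEE Transactions on Information Theory* 64 (2018).
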